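# Nonparametric Censored Regression from Local Fits to Root-n Averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies nonparametric regression with a fixed censoring point. The errors are independent of the regressors and otherwise arbitrary, the $d$ regressors have a density bounded above and below on a cube, the latent regression function has Hölder smoothness $\beta$, and the censoring probability is everywhere below one. We construct one set of synthetic outcomes whose linear contrasts behave as in an uncensored regression, apart from a bias of order $n^{-2\beta/d+o(1)}$. Under standard smoothing conditions, local linear regression on these outcomes has an asymptotic variance no larger than that of the Lewbel–Linton estimator. When the errors have finite Fisher information, this variance is that of local likelihood with a known error distribution. If also $\beta>d/4$, weighted averages of the same outcomes attain the semiparametric efficiency bound, which we find in closed form. Lower bounds for Laplace errors show that neither the exponent $2\beta/d$ nor the threshold $d/4$ can be improved uniformly over the model.

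## 1 Introduction

Let $Y_i=\max[0,m(X_i)-e_i]$, where $X_i$ is a vector of $d$ regressors and the error $e_i$ is independent of $X_i$. Neither $m$ nor the error distribution $F$ is known. Expenditures that cannot be negative are an example, as are top-coded earnings after a change of sign. Adding the same constant to $m$ and $e$ leaves the data unchanged, so the objects of interest are contrasts of $m$. These range from the value of $m$ at a point, relative to its mean, to global summaries such as the difference in its average between two groups.

Lewbel and Linton (2002) estimate $m(x)$ up to a constant. Their Theorem 5 gives a normal limit at rate $\sqrt{nh^d}$, for a kernel $\mathcal K$ and bandwidth $h$, with variance

$$\frac{\sigma_r^2(x)}{s^2(x)}\,\frac{\|\mathcal K\|^2}{f_X(x)}. \tag{1}$$

Here $\sigma_r^2(x)=\operatorname{var}(Y|X=x)$, $s(x)=\Pr(Y>0|X=x)$, $\|\mathcal K\|^2=\int\mathcal K^2$, and $f_X$ is the density of $X$. They require an error density, more than two moments of $Y$, and three derivatives of $s$ and of $r(x)=E(Y|X=x)$.

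This paper extends that theorem from one local smoother to general linear contrasts, and lowers its variance. We assume that $m$ has Hölder smoothness $\beta$, that $f_X$ is bounded above and below on a cube, and that $s>0$. Without knowing $\beta$, $F$ or $f_X$, we construct synthetic outcomes $Z_i$ with the following property. For any weights $w_i$ that depend on the regressors and sum to zero, $\sum w_iZ_i$ equals $\sum w_im(X_i)$, plus conditionally independent noise of estimable variance, plus a remainder of order

$$o(\|w\|_2)+n^{-2\beta/d+o(1)}\|w\|_1 .$$

This is Theorem 3. Three further results accompany it.

First, at an interior point where $m$ has two continuous derivatives, local linear regression of $Z_i$ on $X_i$ has the bias of an uncensored regression. The factor $\sigma_r^2/s^2$ in (1) is replaced by a quantity $v(m(x))$ that is never larger. (At one possible value of $m(x)$, this is only an upper bound on the variance.) No density or moment of $e$ is needed. If $F$ has finite Fisher information, $1/v$ is the information in a censored observation when $F$ is known. The regression of $m(X)$ on $q$ of the regressors is estimated at the $q$-dimensional rate when it has two continuous derivatives and $\beta>d/(q+4)$.

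Second, if $\beta>d/4$ and $F$ has finite information, the same $Z_i$ give efficient root-$n$ estimates of $\operatorname{cov}[a(X),m(X)]$ for every bounded $a$. Ignorance of $F$ has a cost here, and we obtain it explicitly.

Third, the smoothness requirements are caused by censoring. Without censoring, and with errors of finite variance, a difference of group means is root-$n$ estimable however rough $m$ is. With censoring and known Laplace errors, its minimax rate over our class is no faster than $n^{-2\beta/d+o(1)}$. The efficient normal limit can hold locally uniformly only if $\beta>d/4$, even when $f_X$ is known.

Earlier estimators of a nonparametric $m$ under fixed censoring include the quantile method of Chen, Dahl and Khan (2005), who also allow a scale function. Mammen, Rothe and Schienle (2012) analyze the generated regressor in the Lewbel–Linton estimator. Lewbel and Linton report root-$n$ rates for averages of their derivative estimates, and Chen and Khan (2001) treat partly linear models. Efficiency bounds and efficient estimators for linear $m$ are due to Cosslett (1987, 2004), among others. Pointwise gains from estimating the error distribution appear in Linton and Xiao (2007) for uncensored data, and in Linton, Mammen, Nielsen and Van Keilegom (2011) for filtered data. We know of no earlier efficiency bound or sharp smoothness threshold for contrasts of a nonparametric $m$ under fixed censoring.

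Synthetic outcomes are familiar under random censoring; see Fan and Gijbels (1994), Heuchenne and Van Keilegom (2005), and Rubin and van der Laan (2007). Lewbel and Linton point out that the Fan–Gijbels construction fails when the censoring point is fixed.

Our construction combines several known devices. Censoring the residuals at a common level follows Honoré and Powell (1994); see also Van Keilegom and Akritas (1999). The variational form of Fisher information is Huber's (1981), and its use to estimate a score goes back to Cox (1985). The quadratic bias correction is a second order estimator in the sense of Robins, Li, Tchetgen and van der Vaart (2008). We compute it by the double cross-fitting of Newey and Robins (2018) and McClean, Balakrishnan, Kennedy and Wasserman (2024). We apply these devices at many censoring levels and join the results by orthogonal projections, much as Anderson (1957) treats monotone missing data. This last step allows one set of outcomes to serve for both local and global contrasts.

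## 2 The Censored Regression Function and its Contrasts

ASSUMPTION A1. The pairs $(X_i,e_i)$, $i=1,\dots,n$, are independent copies of $(X,e)$, with $e$ independent of $X$. We observe $X$ and $Y=\max(0,Y^*)$, where $Y^*=m(X)-e$. Moreover $m\ge0$ and $\Pr(e<0)>0$.

ASSUMPTION A2. The support of $X$ is $\Omega=[0,1]^d$. For some $\beta>0$ and $M\ge2$, we have $1/M\le f_X\le M$. The function $m$ and its partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $M$, and those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

If $s>0$ on $\Omega$, the last sentence of A1 is obtained by normalizing $\min m=0$. Let $\mathcal P$ be the set of pairs $(m,f_X)$ that satisfy A2 and $m\ge0$. The distribution $F$ is held fixed throughout. Choose $t_0<0$ with $\Pr(e<t_0)>0$. We write $1(\cdot)$ for an indicator and $\wedge$ for a minimum, and set $0/0=0$.

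Let $\mathcal D_t$ be the set of infinitely differentiable $\phi$ that vanish on $[t,\infty)$ and whose derivative has compact support in $(-\infty,t)$. If $\phi\in\mathcal D_t$ and $y\ge t$, then $\phi(y-Y)=\phi(y-Y^*)$, because both sides vanish when $Y$ is censored. Hence

$$E[\phi(y-Y)\mid X=x]=E\phi(e+y-m(x)). \tag{2}$$

The right side is smooth in $m(x)$ whatever $F$ may be. The best variance available from such equations is

$$v(t)=\inf\{\operatorname{var}\phi(e):\ \phi\in\mathcal D_t,\ E\phi'(e)=1\}.$$

We say that $F$ has *finite information* if it has an absolutely continuous density $f$ with $\int f'^2/f<\infty$.

**Theorem 1** *Let Assumption A1 hold.*

*(a) On $[t_0,\infty)$ the function $v$ is finite, nonincreasing and left continuous, and has at most one discontinuity.*

*(b) For every $x$, $v(m(x))\le\sigma_r^2(x)/s^2(x)$.*

*(c) If $F$ has finite information, then on $[t_0,\infty)$ the function $v$ is positive and continuous, and $1/v(t)$ equals*

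$$I(t)=\int_{-\infty}^t\frac{f'^2}{f}+\frac{f(t)^2}{1-F(t)},$$

*the Fisher information about $t$ in $\max(0,t-e)$.*

PROOF. Finiteness follows from $\Pr(e<t_0)>0$. Monotonicity and left continuity follow from $\mathcal D_t=\bigcup_{u<t}\mathcal D_u$.

The variables $\phi(e)-E\phi(e)$, $\phi\in\mathcal D_u$, are dense among the centered square integrable functions of $e\wedge u$. Suppose that some centered $\rho\in L_2(F)$ satisfies $E\phi'(e)=E[\phi(e)\rho(e)]$ for all $\phi\in\mathcal D_t$. Put $\rho_u=E[\rho(e)|e\wedge u]$. By density and the Cauchy–Schwarz inequality, for $t_0\le u\le t$,

$$\frac1{v(u)}=E\rho_u^2=E[\rho^2 1(e<u)]+\frac{(E[\rho\,1(e\ge u)])^2}{\Pr(e\ge u)}. \tag{3}$$

The last term is at most $E[\rho^21(e\ge u)]$, so (3) is continuous at every $u$ that is not an atom of $F$. Under finite information, integration by parts allows $\rho=-f'/f$ for every $t$. This gives (c).

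In general, if $v(t)>0$, the Riesz representation theorem supplies such a $\rho$. Also $F$ then has no atom $u<t$. Otherwise we could take $\phi'\ge0$ with $\phi'(u)=1$ and $\int\phi'$ arbitrarily small, which would give $v(t)=0$. So $v$ can be discontinuous only at $\sup\{t:v(t)>0\}$, which proves (a).

For (b), let $t=m(x)$ and suppose $\sigma_r^2(x)<\infty$. Take $\phi_k\in\mathcal D_t$ with $0\le\phi_k'\uparrow1(\cdot<t)$. Then $E\phi_k'(e)\to s(x)$, and $\phi_k(e)\to-\max(0,t-e)$ in $L_2$. ∎

The gain in (b) can be large. With Laplace errors and $s(x)\le1/2$, the right side divided by the left is $(2-s)/(1-s)$, which lies between two and three. With Cauchy errors only the left side is finite.

### 2.1 The Efficiency Bound for Averages

For a bounded function $a$, define

$$\theta=\operatorname{cov}[a(X),m(X)],\qquad \chi_X=[a(X)-Ea(X)][m(X)-Em(X)]-\theta .$$

For $S\subset\Omega$ let $C_Sa=1_S\,(a-E[a(X)|X\in S])$, with $C_S=0$ if $S$ is null. This is the orthogonal projection in $L_2(f_X)$ onto the functions that have mean zero and vanish off $S$. These subspaces grow with $S$. Therefore, if $\Omega=S_1\supset\dots\supset S_{J+1}=\emptyset$, the operators

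$$P_j=C_{S_j}-C_{S_{j+1}},\qquad j=1,\dots,J, \tag{4}$$

are mutually orthogonal projections with sum $C_\Omega$.

Define a measure $\mu_a$ on $[0,M]$ and a number $V(a)$ by

$$\mu_a[t,\infty)=\|C_{\{m\ge t\}}a\|^2,\qquad V(a)=\int v\,d\mu_a . \tag{5}$$

If $Ea(X)=0$ and $v$ is continuous, integration by parts gives

$$V(a)=E[a(X)^2v(m(X))]+\int_0^M\frac{\big(E[a(X)1(m(X)\ge t)]\big)^2}{\Pr(m(X)\ge t)}\,d(-v)(t).$$

In the setting of the next theorem, the first term is what would remain if $F$ were known. The second is the cost of estimating $F$.

**Theorem 2** *Let Assumptions A1 and A2 hold and let $F$ have finite information. When $m$, $F$ and $f_X$ are unknown, the semiparametric variance bound for $\theta$ is $V(a)+E\chi_X^2$.*

PROOF. Take paths $(m+zb,\ (1+zg)f,\ (1+zc)f_X)$, where $b$ is smooth, $g$ is smooth with compactly supported derivative, $c$ is bounded, and $Eg(e)=Ec(X)=0$. For small $|z|$ these satisfy the assumptions, after shifting $(m,e)$ and enlarging $M$. With $\rho=-f'/f$, the score of $(X,Y^*)$ is $c(X)-b(X)\rho(e)+g(e)$.

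The observed score is the conditional expectation of this given $(X,Y)$ (van der Vaart 1998, Lemma 25.34). Since $(X,Y)$ is equivalent to $(X,e\wedge m(X))$, it equals $c(X)+\mathcal S(b,g)$, where

$$\mathcal S(b,g)=g_{m(X)}-b(X)\rho_{m(X)},\qquad g_t=E[g(e)|e\wedge t].$$

The variable $\mathcal S(b,g)$ has mean zero given $X$. The map $\mathcal S$ extends continuously to all square integrable $b$ and centered square integrable $g$. Let $\mathcal T$ be the closure of its range. The derivative of $\theta$ along the path is $E[\chi_Xc]+\operatorname{cov}(a,b)$.

Take any nested sets as in (4). Let $\zeta_j$ be continuously differentiable, with compactly supported derivative, $E\zeta_j(e)=0$ and $E\zeta_j'(e)=1$. Suppose $\zeta_j$ is constant on $[m(x),\infty)$ for every $x\in S_j$. Then

$$\chi=-\sum_j(P_ja)(X)\,\zeta_j(e) \tag{6}$$

is a function of $(X,Y)$ with mean zero given $X$. It satisfies

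$$E\chi^2=\sum_jE\zeta_j^2\,\|P_ja\|^2,\qquad E[\chi\,\mathcal S(b,g)]=E[\chi(g-b\rho)]=\sum_jE[b\,P_ja]=\operatorname{cov}(a,b).$$

So all variables (6) have the same projection $\chi^*$ on $\mathcal T$, and $\chi_X+\chi^*$ is the efficient influence function. It remains to show that $E\chi^{*2}=V(a)$.

Take a grid $0=u_1<\dots<u_{J+1}=M+1$ and let $S_j=\{m\ge u_j\}$, so that $\|P_ja\|^2=\mu_a[u_j,u_{j+1})$. Choosing $\zeta_j$ to be a centered near minimizer in the definition of $v(u_j)$ gives

$$E\chi^{*2}\le\sum_jv(u_j)\|P_ja\|^2 .$$

For a lower bound put

$$b=\sum_jv(u_{j+1})P_ja,\qquad g=\sum_jE[b|S_j]\,(\rho_{u_{j+1}}-\rho_{u_j}),\qquad \underline V=\sum_jv(u_{j+1})\|P_ja\|^2 .$$

Because $\rho_t$ is a martingale in $t$,

$$-\mathcal S(b,g)=b(X)\rho_{u_1}+\sum_j(C_{S_j}b)(X)\,\big(\rho_{u_{j+1}\wedge m(X)}-\rho_{u_j\wedge m(X)}\big),$$

and the terms are orthogonal given $X$. Using $Eb=0$ and $\|C_{S_j}b\|^2=\sum_{l\ge j}\|P_lb\|^2$,

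$$E\mathcal S(b,g)^2\le I(u_1)\|b\|^2+\sum_j[I(u_{j+1})-I(u_j)]\|C_{S_j}b\|^2=\sum_jI(u_{j+1})\|P_jb\|^2=\underline V .$$

Also $E[\chi^*\mathcal S(b,g)]=\operatorname{cov}(a,b)=\underline V$. The Cauchy–Schwarz inequality gives $E\chi^{*2}\ge\underline V$. Since $v$ is continuous, both bounds tend to $V(a)$ as the grid is refined. ∎

## 3 Estimation

### 3.1 Synthetic Outcomes

Let $p=\lfloor d/4\rfloor$ and $\kappa=\exp\sqrt{\log n}$. Thus $\kappa=n^{o(1)}$, but $\kappa$ eventually exceeds every power of $\log n$. Let $L=L_n\le\log n$ tend to infinity, as slowly as desired.

Set aside $2p+4$ blocks of $\lfloor n/L\rfloor$ observations. Index the remaining observations by $i=1,\dots,N$, and note that $N/n\to1$. Partition $\Omega$ into *coarse* cubes of side $\ell_1$, and separately into *fine* cubes of side $\ell_2$, where

$$1/\ell_1=\lceil(n^{2/3}/\kappa)^{1/d}\rceil,\qquad 1/\ell_2=\lceil(n/\kappa)^{1/d}\rceil .$$

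A coarse or fine regression means least squares on polynomials of degree at most $p$, separately in each cube. Each block is used once.

*Step 1: an initial fit.* Let $\psi(y)=\max[0,1-\exp(-y)]$. For each coarse cube $Q$, let $\hat\Psi_Q(y)$ be the mean of $\psi(Y-y)$ over the observations of the first block with $X\in Q$. For $x\in Q$ put

$$\tilde m(x)=\min\{y\ge0:\hat\Psi_Q(y)=\min_{Q'}\hat\Psi_{Q'}(0)\}.$$

*Step 2: levels and scores.* Let $J=\max\{1,\lfloor L(\sup\tilde m-\inf\tilde m)\rfloor\}$. For $j\le J$ put

$$t_j=\inf\tilde m+(j-1)/L,\qquad S_j=\{x:\tilde m(x)\ge t_j\},$$

and let $S_{J+1}=\emptyset$. Let $\Phi_j$ be the set of twice differentiable $\phi$ that vanish on $[t_j-1/L,\infty)$ and are constant on $(-\infty,-L]$, and for which $|\phi|$, $|\phi'|$, $|\phi''|$ and the Lipschitz constant of $\phi''$ are at most $L$.

Take a new block and form residuals $\tilde e=\tilde m(X)-Y$. Let $\hat E_j$ denote the mean over its observations with $X\in S_j$. Choose $\phi_j\in\Phi_j$, measurably, to solve the convex program

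$$\hat v_j=\min\{\hat E_j\phi(\tilde e)^2-[\hat E_j\phi(\tilde e)]^2:\ \phi\in\Phi_j,\ \hat E_j\phi'(\tilde e)=1\}.$$

Define

$$\alpha_j=\hat E_j\phi_j(\tilde e),\quad \gamma_j=\hat E_j\phi_j''(\tilde e),\quad U_j=\phi_j(\tilde m(X)-Y)-\alpha_j,\quad \lambda_j=\hat E_jU_1 .$$

*Step 3: refinement.* Repeat the following $p$ times. Replace $\tilde m$ by the coarse regression of $\tilde m(X)-U_1$ on $X$ in a new block, and then redo Step 2. This step is absent when $d\le3$.

*Step 4: bias correction.* Let $\tilde m_1$ and $\tilde m_2$ be fine regressions of $\tilde m(X)-U_1$ on $X$ in the last two blocks. Put $D_{jl}=\tilde m-\tilde m_l-\lambda_j$ for $l=1,2$. For $i\le N$ with $X_i\in S_j$, let $Z_i^{(j)}$ be the value at $(X_i,Y_i)$ of

$$\tilde m-U_j+\tfrac12\gamma_j\,[\,U_j(D_{j1}+D_{j2})-D_{j1}D_{j2}\,]. \tag{7}$$

Put $Z_i^{(j)}=0$ for the other $i$.

*Step 5: joining the levels.* Define $C_S$ and $P_j$ on $\mathbb R^N$ as in (4), using counting measure on $X_1,\dots,X_N$ in place of the distribution of $X$. The synthetic outcomes are

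$$Z=(Z_1,\dots,Z_N)=\sum_{j=1}^JP_jZ^{(j)} .$$

They sum to zero. If any step is undefined, set $Z=0$; the Appendix shows that this has negligible probability.

By (2), $U_j$ measures the error of $\tilde m$ up to a quadratic term, and the bracket in (7) estimates the square of that error. So each $Z^{(j)}$ estimates $m$ on $S_j$, up to its own constant. Higher levels use more of the error distribution but are available for fewer observations. Step 5 estimates each component of a contrast at the highest level that can carry it.

### 3.2 Limiting Distributions

Let $\mathcal G$ be the $\sigma$-field generated by all the regressors and by the outcomes used in Steps 1–3. A *contrast* is a $\mathcal G$-measurable vector $w\in\mathbb R^N$ with $\sum w_i=0$. Define $\mu_w$ as in (5) using counting measure, so that its total mass is $\|w\|_2^2$. Let

$$\hat V(w)=\sum_j\hat v_j\|P_jw\|_2^2 .$$

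**Theorem 3** *Let Assumptions A1 and A2 hold, where $(m,f_X)$ may vary with $n$ in $\mathcal P$. There are $\mathcal G$-measurable functions $\zeta_j$ with $\int\zeta_j\,dF=0$ for which the following holds. For any sequence of nonzero contrasts, write*

$$\sum_iw_iZ_i=\sum_iw_im(X_i)+T(w)+R(w),\qquad T(w)=-\sum_i\sum_j(P_jw)_i\,\zeta_j(e_i).$$

*(a) For every $c>0$ and all large $n$, with probability at least $1-n^{-c}$,*

$$|R(w)|\le\kappa^{-1/3}\|w\|_2+\kappa^4n^{-2\beta/d}\|w\|_1 .$$

*(b) If $L\|w\|_\infty/\|w\|_2\to_p0$, then uniformly for $u$ in bounded sets,*

$$E\big[\exp(\mathrm iuT(w)/\|w\|_2)\,\big|\,\mathcal G\big]-\exp\big(-\tfrac12u^2\hat V(w)/\|w\|_2^2\big)\to_p0 .$$

*(c) We have $\operatorname{var}[T(w)|\mathcal G]=\hat V(w)+o_p(\|w\|_2^2)$. For every $\eta\in(0,-t_0)$, with probability tending to one,*

$$\int[v(t)-\eta]\,d\mu_w(t)\le\hat V(w)\le\int[v(t-\eta)+\eta]\,d\mu_w(t).$$

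The proof is in the Appendix. Since $\|w\|_1\le\sqrt n\|w\|_2$, the remainder is $o_p(\|w\|_2)$ for every contrast once $\beta>d/4$. If also $v(M)>0$ and the condition in (b) holds, then

$$\hat V(w)^{-1/2}\sum_iw_i[Z_i-m(X_i)]\Rightarrow N(0,1).$$

We apply the theorem first to local fits. Let $W$ consist of $q$ of the regressors, $1\le q\le d$, with density $f_W$. Let $\bar m(x)=E[m(X)|W=x]$. Let $\hat m(x)$ be the local linear regression of $Z_i$ on $W_i$, with kernel $\mathcal K$ and bandwidth $h$.

ASSUMPTION A3. The point $x$ lies in $(0,1)^q$, $f_X$ is continuous, and $\bar m$ has two continuous derivatives near $x$. The kernel is a bounded, symmetric, compactly supported probability density. The bandwidth satisfies $h\to0$, $nh^q/L^2\to\infty$ and $nh^{q+4}=O(1)$.

**Theorem 4** *Let Assumptions A1–A3 hold with $\beta>d/(q+4)$. Suppose that the law of $m(X)$ given $W=x$ has no atom at a discontinuity of $v$. Then, with $B(x)=\frac12\int u^\top\nabla^2\bar m(x)u\,\mathcal K(u)\,du$,*

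$$\sqrt{nh^q}\,\big(\hat m(x)-\bar m(x)+Em(X)-h^2B(x)\big)\Rightarrow N\Big(0,\ \frac{\|\mathcal K\|^2}{f_W(x)}\big\{E[v(m(X))|W=x]+\operatorname{var}[m(X)|W=x]\big\}\Big).$$

*For $q=d$ the variance is $v(m(x))\|\mathcal K\|^2/f_X(x)$, which is at most (1).*

PROOF. The local linear weights $\omega_i$ sum to one. Uniformly in $i$, they equal $(1+o_p(1))\,\mathcal K((W_i-x)/h)/[nh^qf_W(x)]$ (see Fan and Gijbels 1996). Since $\sum Z_i=0$, we have $\hat m(x)=\sum w_iZ_i$ for the contrast $w_i=\omega_i-1/N$. It satisfies

$$\|w\|_1=O_p(1),\qquad\|w\|_\infty=O_p(1/(nh^q)),\qquad nh^q\|w\|_2^2\to_p\|\mathcal K\|^2/f_W(x).$$

Now $\sqrt{nh^q}=O(n^{2/(q+4)})$ and $2\beta/d>2/(q+4)$. So Theorem 3(a) gives $\sqrt{nh^q}R(w)\to_p0$. Theorem 3(b) applies because $nh^q/L^2\to\infty$.

For fixed $t<\max m$, the set $\{m\ge t\}$ has positive probability. Since $C_Sw=C_S\omega$,

$$\mu_w[t,\infty)=\sum_i\omega_i^2\,1(m(X_i)\ge t)+O_p(1/n).$$

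Hence $\mu_w/\|w\|_2^2$ converges weakly, in probability, to the law of $m(X)$ given $W=x$. In Theorem 3(c) the lower integrand is almost surely continuous under this law, and the upper one is upper semicontinuous. Letting $\eta\downarrow0$ and using left continuity, $\hat V(w)/\|w\|_2^2\to_pE[v(m(X))|W=x]$.

Finally, $\sum w_im(X_i)=\sum\omega_im(X_i)-Em(X)+O_p(n^{-1/2})$. The first term on the right is an ordinary local linear regression of the bounded variable $m(X)$ on $W$. It contributes $\bar m(x)+h^2B(x)$ and the second variance component. It is $\mathcal G$-measurable, so by Theorem 3(b) it is asymptotically independent of $T(w)$. ∎

The condition on atoms is automatic under finite information. When it fails, the proof still gives conditional normality of $T(w)$, and the stated variance is an asymptotic upper bound.

The case $q=d$ covers the setting of Lewbel and Linton's Theorem 5. Their identity $\nabla m=\nabla r/s$ shows that $m$ has three continuous derivatives under their assumptions. Any bandwidth of theirs with $nh^d\to\infty$ is allowed, by taking $L$ to grow slowly. For a support other than a cube, apply the method to the observations in a fixed cube around the interior point $x$. Only the location constant changes.

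We turn to global averages, and let $\hat\theta=N^{-1}\sum_ia(X_i)Z_i$.

**Theorem 5** *Let Assumptions A1 and A2 hold with $\beta>d/4$, let $a$ be bounded, and let $v$ be continuous on $[t_0,\infty)$. Then*

$$\sqrt n(\hat\theta-\theta)\Rightarrow N(0,\ V(a)+E\chi_X^2).$$

*The same limit holds along any sequence $(m_n,f_X)\in\mathcal P$ with $m_n\to m$ uniformly, with $\theta$ evaluated at $m_n$. If $F$ has finite information, then at fixed $m$ the estimator is asymptotically linear with the efficient influence function.*

PROOF. Take $w_i=[a(X_i)-\bar a]/N$, where $\bar a$ is the sample mean. Then $R(w)=o_p(n^{-1/2})$ and $\sum w_im(X_i)=\theta+N^{-1}\sum\chi_X(X_i)+o_p(n^{-1/2})$. Let $\bar a_j$ be the sample mean of $a$ on $S_j$, and let $\zeta_0=0$. Summation by parts gives

$$T(w)=-\frac1N\sum_j\sum_{i:X_i\in S_j}[a(X_i)-\bar a_j](\zeta_j-\zeta_{j-1})(e_i).$$

The Appendix shows that, with probability tending to one, $J=O(L)$, $|\zeta_j|\le3L$ and $\Pr(X\in S_J)\ge L^{-C}$ for a constant $C$. By Hoeffding's inequality, replacing each $\bar a_j$ by $E[a|S_j]$ changes $T(w)$ by $O_p(n^{-1+o(1)})$. So $T(w)=N^{-1}\sum\chi_n(X_i,e_i)+o_p(n^{-1/2})$, where $\chi_n$ has the form (6).

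Given the auxiliary blocks, these terms are independent, centered, bounded by $O(L^2)$ and uncorrelated with $\chi_X$. Inequalities (8), (9) and (13) of the Appendix hold for the population projections too, and give $E\chi_n^2\to_pV(a)$. For this conclusion (8) is needed only in the form $\sup|\tau-m|\to0$, which also holds along $m_n$. The Lindeberg theorem gives the limit.

Under finite information, the $\zeta_j$ meet the conditions stated before (6), as shown in the Appendix. Hence $\chi^*$ is the projection of $\chi_n$ on $\mathcal T$, and $E(\chi_n-\chi^*)^2=E\chi_n^2-V(a)\to_p0$. ∎

## 4 Lower Bounds

Let $A$ and $B$ be disjoint boxes in $\Omega$ of equal volume $\nu$. They may depend on $n$, but their sides are at least $n^{-1/d}$. In this section

$$\theta=E[m(X)|X\in A]-E[m(X)|X\in B].$$

When $f_X=1$ this is the earlier $\theta$ with $a=(1_A-1_B)/\nu$. If $n\nu\to\infty$, Theorem 3 shows that the difference between the means of $Z_i$ on $A$ and on $B$ has error

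$$O_p\big((n\nu)^{-1/2}+n^{-2\beta/d+o(1)}\big)$$

uniformly on $\mathcal P$. If $Y^*$ were observed and had finite variance, the second term would be absent.

**Theorem 6** *Let $e-M$ have the standard Laplace distribution, and let this be known.*

*(a) For every $\eta>0$ and all estimators $\check\theta$,*

$$\liminf_n\ \sup_{\mathcal P}\ \Pr\big(|\check\theta-\theta|\ge n^{-2\beta/d-\eta}\big)\ge1/2 .$$

*(b) Let $f_X=1$ be known. If $\sqrt{n\nu}\,n^{-2\beta/d}\to\infty$, then no estimator makes $\sqrt{n\nu}(\check\theta-\theta)$ bounded in probability uniformly over $(m,1)\in\mathcal P$.*

*(c) Let $f_X=1$ be known, let the boxes be fixed, and let $\beta\le d/4$. Evaluate $V(a)$ at $m_0\equiv M/2$. No estimator satisfies $\sqrt n(\check\theta-\theta)\Rightarrow N(0,V(a))$ along every sequence $(m_n,1)\in\mathcal P$ with $m_n\to m_0$ uniformly.*

At $m_0$ we have $\chi_X=0$, so (c) shows that the condition $\beta>d/4$ in Theorem 5 is necessary for any estimator.

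The methods of proof are known. Parts (b) and (c) use the random signs of Bickel and Ritov (1988) and Birgé and Massart (1995); a localized version appears in Kennedy, Balakrishnan, Robins and Wasserman (2024). Part (a) randomizes the design density together with the regression function. For lower bounds that exploit rough designs in other problems, see Aronow and Lopatto (2026) and Hou and Li (2026).

PROOF. Since $m\le M$, we have $s=\frac12\exp(m-M)$. Given $X$ and $Y>0$, the variable $Y$ is standard exponential. So it suffices to observe $X$ and $\Delta=1(Y>0)$. Write $m=M/2+\log(1+u)$, so that $s=s_0(1+u)$ with $s_0=\frac12\exp(-M/2)$.

Fix a nonzero, infinitely differentiable $\varphi$ with compact support in $(0,1)^d$, odd about the center, with $|\varphi|\le1$. For $k\ge n$, the box $A$ contains $K$ disjoint cubes of volume $1/k$, where $2^{-d}\nu k\le K\le\nu k$. Let $\varphi_l$ be $\varphi$ transferred to the $l$th cube. Outside these cubes we take $u=0$ and $f_X=1$. There is a $c_0>0$ such that all the pairs below lie in $\mathcal P$ whenever $0<\delta\le c_0k^{-\beta/d}$.

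(a) Let $\eta'=\eta d/(4\beta)$, $k=n^{1+\eta'}$ and $\delta=c_0k^{-\beta/d}$. On cube $l$ take

$$f_X=1+b_l\varphi_l,\qquad u=\frac{\delta\varphi_l}{1+b_l\varphi_l},\qquad 0\le b_l\le\tfrac12 .$$

Each cube has probability $1/k$, and both $f_Xs$ and $f_X(1-s)$ are affine in $b_l$. Expanding the logarithm,

$$\theta=-\frac{\delta^2}{2\nu k}\sum_lH(b_l)+O(\delta^3),\qquad H(b)=\int\frac{\varphi^2}{1+b\varphi}.$$

Choose an even integer $r$ with $(r-1)\eta'>1$. Let $\pi_0$ and $\pi_1$ put mass $2^{1-r}\binom ri$ at $i/(2r)$, for even and odd $i\in\{0,\dots,r\}$ respectively. Their moments of order below $r$ agree. The number $\int H\,d(\pi_0-\pi_1)$ is a positive multiple of an $r$th difference of $H$. It is positive because $H^{(r)}(b)=r!\int\varphi^{r+2}/(1+b\varphi)^{r+1}>0$.

Draw the $b_l$ independently, all from $\pi_0$ or all from $\pi_1$. If every cube contains fewer than $r$ observations, the likelihood has degree below $r$ in each $b_l$, so the two mixture likelihoods coincide. The complementary event has probability at most $k(n/k)^r\to0$. Hence the total variation distance between the mixtures tends to zero.

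Since $K\ge2^{-d}k/n\to\infty$, under each prior $\theta$ is within $o_p(\delta^2)$ of a nonrandom value. The two values differ by at least a constant times $\delta^2=c_0^2n^{-2\beta/d-\eta/2}$. An estimator violating (a) would therefore give a test between the mixtures whose error probabilities sum to less than one by a fixed margin along a subsequence. This is impossible.

(b) Take $f_X=1$ and $u=\delta\sum_l\xi_l\varphi_l$, with independent fair signs $\xi_l$. Because $\varphi$ is odd, $\theta=-\theta_n$ for every choice of signs, where $\theta_n\asymp\delta^2$. At $m_0$ we have $\theta=0$. Let $c_1=s_0\int\varphi^2/(1-s_0)\le1$, and let $\xi'$ be an independent copy of $\xi$. The likelihood ratio of the mixture to the law under $m_0$ has second moment

$$E\Big(1+\frac{c_1\delta^2}k\sum_l\xi_l\xi_l'\Big)^n\le\cosh^K(c_1n\delta^2/k)\le\exp(n^2\nu\delta^4/k).$$

When this is bounded, the mixture is contiguous to the law under $m_0$.

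Take $k=(n^2\nu)^{d/(4\beta+d)}$ and $\delta=c_0k^{-\beta/d}$, so that it is bounded. The hypothesis gives $k/n\to\infty$, and so $n\nu\delta^4=c_0^4k/n\to\infty$. If the normalized error were uniformly bounded in probability, then $\Pr(|\check\theta|>\theta_n/2)$ would tend to zero under $m_0$ and to one under the mixture. This contradicts contiguity.

(c) Use the same mixture with $k=n$ and $\delta=c_0n^{-1/4}$. It is again contiguous, and $\sqrt n\,\theta_n$ is bounded away from zero.

With only $m$ unknown, the scores at $m_0$ are $b(X)(\Delta-s_0)/(1-s_0)$. The efficient influence function is therefore $\chi=a(X)(\Delta/s_0-1)$. Its variance is $V(a)$, because $v(M/2)=(1-s_0)/s_0$. An estimator as in (c) would be regular with the efficient limit. Such an estimator satisfies $\sqrt n\,\check\theta=n^{-1/2}\sum\chi_i+o_p(1)$ under $m_0$ (van der Vaart 1998, Lemma 25.23). By contiguity the same holds under the mixture.

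For every choice of signs, $\chi$ is bounded, has mean $\int au=0$, and has variance $V(a)+O(\delta)$. So $\sqrt n\,\check\theta\Rightarrow N(0,V(a))$ under the mixture. But the assumed property gives $\sqrt n(\check\theta+\theta_n)\Rightarrow N(0,V(a))$, a contradiction. ∎

## 5 Extensions and Conclusions

We have shown that one transformation of a censored sample supports both local and global inference about the latent regression function. The remainder bound in Theorem 3(a) holds simultaneously for any collection of polynomially many contrasts, by the union bound. It therefore covers grids of points and bandwidths. Local polynomial derivative estimates are contrasts too, so Theorem 3 applies to them directly.

Theorem 4 locates $m$ by giving $m(X)$ mean zero. Suppose instead that $Ee=0$, that $Ee^2<\infty$, and that the upper endpoint of $F$ is strictly below $\max m$. By (8), no observation in $S_J$ is then censored, with probability tending to one. Apply Theorem 3 to the contrast between the mean on $S_J$ and the overall mean. It shows that the mean of $Y_i-Z_i$ on $S_J$ estimates $Em(X)$ with error $O_p(n^{-1/2+o(1)}+n^{-2\beta/d+o(1)})$. Adding this mean to $\hat m(x)$ recovers the level without changing the limit in Theorem 4. Lewbel and Linton also identify the level when the endpoint equals $\max m$; we do not treat that case.

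Our results concern censored models with errors independent of the regressors, and do not extend the truncated or heteroskedastic results of Lewbel and Linton. They are asymptotic and are not uniform in $F$. The blocks and tuning sequences were chosen to simplify the proofs, and we have not studied finite sample performance. Below the threshold, our bounds determine the exponent of the minimax rate but leave a factor $n^{o(1)}$ open.

## A Appendix

PROOF OF THEOREM 3. An event holds *with high probability* (w.h.p.) if, for every $c$, its probability is at least $1-n^{-c}$ for large $n$, uniformly on $\mathcal P$ and in $w$. We write $\tilde O(z)$ for a quantity that w.h.p. is at most $(\log n)^Cz$ in absolute value, uniformly in its arguments and indices. Constants $C$ depend only on $F,\beta,M,d$.

We will show that $R(w)=\tilde O(\kappa^{-1/2}\|w\|_2+\kappa^3n^{-2\beta/d}\|w\|_1)$, which implies (a). When $\beta=p+1>d/4$, the first term dominates the second. We may therefore assume $\beta\le p+1$, and then $\beta\le d$.

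Two standard facts are used.

(i) Take a sample of size $n'$. By the Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts, sample means differ from expectations by $\tilde O(n'^{-1/2})$, simultaneously for all continuous functions on $\mathbb R$ of total variation at most $CL^3$.

(ii) Let $\ell$ be $\ell_1$ or $\ell_2$. By Bernstein's inequality, w.h.p. every cube of side $\ell$ contains of the order of $n\ell^d/L$ points from each block, and at most $Cn\ell^d$ of $X_1,\dots,X_N$. Also, the normalized Gram matrix of the rescaled monomials in each cube and block has eigenvalues bounded away from zero. A fitted value is then a combination of responses from the same cube, with weights $O(L/(n\ell^d))$ whose absolute sum is $O(1)$. The weights reproduce polynomials of degree $p$, so they reproduce $m$ up to $O(\ell^\beta)$. By Hoeffding's inequality, independent centered noise bounded by $CL$ contributes $\tilde O((n\ell^d)^{-1/2})$ to every coefficient, and hence to the fit.

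Say that $\tilde m$ has *accuracy* $\epsilon$ if w.h.p. $\sup|\tilde m-m-k|\le\epsilon$ for some random number $k$. Below, $k=-\min m+o(1)$, and $\epsilon$ is nonrandom, at least $n^{-1/4}$, and at most a negative power of $n$. Put $\epsilon_0=(n\ell_1^d)^{-1/2}\asymp\kappa^{-1/2}n^{-1/6}$.

*The initial fit.* Let $\Psi(t)=E\psi(t-e)$. It is nondecreasing and Lipschitz. Its almost everywhere derivative $E[\exp(e-t)1(e<t)]$ is bounded away from zero on $[t_0,M+1]$. For $y\ge0$ we have $\psi(Y-y)=\psi(Y^*-y)$. So (i) and (ii) give

$$\hat\Psi_Q(y)=\Psi(m(x)-y)+\tilde O(\ell_1^{\beta\wedge1}+\epsilon_0),\qquad x\in Q,\ y\ge0 .$$

It follows that both $\Psi(m(x)-\tilde m(x))$ and $\Psi(\min m)$ are within this error of $\min_Q\hat\Psi_Q(0)$. Inverting $\Psi$ near $\min m$, the initial fit has accuracy $\tilde O(\ell_1^{\beta\wedge1}+\epsilon_0)$, with $k=-\min m$.

*The levels.* Now apply Step 2 to any fit of accuracy $\epsilon$, and condition on that fit. In expectations, estimated functions and sets are held fixed. Clearly $J\le(M+1)L$. Let $\tau_j=t_j-k\in[-\epsilon,M+\epsilon]$, and let $\tau(x)=\tau_j$ on $S_j\setminus S_{j+1}$. For large $n$,

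$$m-3/L\le\tau\le m+\epsilon . \tag{8}$$

The set $S_J$ contains $\{m\ge\max m-1/(2L)\}$. By Hölder continuity, $\Pr(X\in S_J)\ge L^{-C}$. So w.h.p. each $S_j$ contains at least $nL^{-C}$ points of the new block, and at least that many of $X_1,\dots,X_N$.

*The scores.* If $X\in S_j$ and $\phi\in\Phi_j$, then as in (2) we may replace $\tilde e$ by $e+\tilde m(X)-m(X)$ inside $\phi,\phi',\phi''$ and $\phi^2$. These functions have total variation at most $CL^3$. By (i), their $\hat E_j$ means are within $\tilde O(n^{-1/2})=\tilde O(\epsilon^2)$ of their expectations given $X\in S_j$, uniformly on $\Phi_j$.

Fix $\eta\in(0,-t_0)$ and a finite grid in $[t_0,M]$ of mesh at most $\eta/4$. For each grid point $u$, fix $\phi^u\in\mathcal D_u$ with $E(\phi^u)'(e)=1$ and variance at most $v(u)+\eta/2$. Given $j$, choose a grid point $u\in[\tau_j-\eta,\tau_j-\eta/2]$. Then $\hat E_j(\phi^u)'(\tilde e-k)=1+o(1)$, and the sample variance of $\phi^u(\tilde e-k)$ is $\operatorname{var}\phi^u(e)+o(1)$. After division by the former quantity, $\phi^u(\cdot-k)$ belongs to $\Phi_j$ for large $n$. So w.h.p. every program is feasible, and $\hat v_j\le v(\tau_j-\eta)+\eta$. The minimum is attained because $\Phi_j$ is compact in the $C^2$ norm.

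Define

$$k_j=E[\tilde m(X)-m(X)|X\in S_j],\qquad\delta_j=\tilde m-m-k_j,\qquad G_j(z)=\int\phi_j(e+k_j+z)\,dF(e).$$

Then $|k_j-k|\le\epsilon$, $|\delta_j|\le2\epsilon$ and $E[\delta_j(X)|X\in S_j]=0$. The last identity removes the linear terms from the Taylor expansions of $E[G_j(\delta_j)|S_j]$ and $E[G_j'(\delta_j)|S_j]$. Hence

$$\alpha_j=G_j(0)+\tilde O(\epsilon^2),\qquad1=G_j'(0)+\tilde O(\epsilon^2),\qquad\gamma_j=G_j''(0)+\tilde O(\epsilon).$$

Let $\zeta_j(e)=[\phi_j(e+k_j)-G_j(0)]/G_j'(0)$, with $\zeta_j=0$ on the exceptional event. Let $\sigma_j^2=\int\zeta_j^2dF$. W.h.p., $|\zeta_j|\le3L$, $\int\zeta_j\,dF=0$, $\int\zeta_j'\,dF=1$ and $\sigma_j^2=\hat v_j+\tilde O(\epsilon)$.

Since $L\epsilon\to0$, the function $\zeta_j$ is constant on $[\tau_j-2\epsilon,\infty)$. By (8) it is therefore constant on $[m(x),\infty)$ for $x\in S_j$, as (6) requires. Subtracting this constant and mollifying approximates it, in the $C^1$ norm, by members of $\mathcal D_{\tau_j-\epsilon}$. So w.h.p., for all $j$,

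$$v(\tau_j-\epsilon)\le\sigma_j^2=\hat v_j+\tilde O(\epsilon),\qquad\hat v_j\le v(\tau_j-\eta)+\eta . \tag{9}$$

For a new observation with $X=x\in S_j$, the mean of $U_j$ is

$$\bar U_j(x)=G_j(\delta_j(x))-\alpha_j=[G_j(0)-\alpha_j]+\delta_j(x)+\tfrac12\gamma_j\delta_j(x)^2+\tilde O(\epsilon^3).$$

In particular $\bar U_j=\delta_j+\tilde O(\epsilon^2)$, and so $\bar U_j^2=\delta_j^2+\tilde O(\epsilon^3)$. Thus, for a number $c_j$ that does not depend on $x$,

$$\tilde m-\bar U_j+\tfrac12\gamma_j\bar U_j^2=m+c_j+\tilde O(\epsilon^3)\quad\text{on }S_j . \tag{10}$$

The noise $u_j=U_j-\bar U_j(X)$ satisfies $|u_j|\le2L$ and $u_j=\zeta_j(e)+\tilde O(\epsilon)$. Finally, since $\Phi_1\subset\Phi_j$,

$$\lambda_j=E[\bar U_1(X)|X\in S_j]+\tilde O(\epsilon^2)=k_j-k_1+\tilde O(\epsilon^2). \tag{11}$$

*The refinement.* Recall that $S_1=\Omega$. The response $\tilde m(X)-U_1$ has conditional mean $m(X)+k_1+\tilde O(\epsilon^2)$ and noise $-u_1$. By (ii), one round of Step 3 turns accuracy $\epsilon$ into $\tilde O(\epsilon^2+\ell_1^\beta+\epsilon_0)$, with new constant $k_1$. Since $2^p\ge p+1\ge\beta$, the final fit has accuracy $\epsilon=\tilde O(\ell_1^\beta+\epsilon_0)$. From now on all quantities refer to this fit, and

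$$\epsilon^3=\tilde O(\kappa^3n^{-2\beta/d}+\kappa^{-3/2}n^{-1/2}). \tag{12}$$

*The remainder.* Condition on $\mathcal G$. By (ii) and (11), at the points $X_i\in S_j$,

$$D_{jl}=\bar U_j+b_{jl}+\Xi_l,\qquad l=1,2 .$$

Here $b_{jl}=\tilde O(\epsilon^2+\ell_2^\beta)$ is $\mathcal G$-measurable. The vector $\Xi_l\in\mathbb R^N$ is the fine regression of the noise $u_1$ in the $l$th block of Step 4, evaluated at $X_1,\dots,X_N$. The vectors $\Xi_1$, $\Xi_2$ and $(e_1,\dots,e_N)$ are conditionally independent, and $\|\Xi_l\|_\infty=\tilde O(\kappa^{-1/2})$.

By (ii), the matrix taking the noise to $\Xi_l$ has absolute row sums $O(1)$ and absolute column sums $O(L)$. Its operator norm is therefore $O(\sqrt L)$. Hoeffding's inequality gives $\sum_iy_i\Xi_{li}=\tilde O(\|y\|_2)$ for any vector $y$ that is conditionally independent of that block.

Insert the identity

$$U_j(D_{j1}+D_{j2})-D_{j1}D_{j2}=\bar U_j^2+u_j(D_{j1}+D_{j2})-(D_{j1}-\bar U_j)(D_{j2}-\bar U_j)$$

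into (7) and use (10). For $X_i\in S_j$, suppressing the index $i$ on the right,

$$Z_i^{(j)}-m(X_i)-c_j+\zeta_j(e_i)=\Big[\zeta_j-u_j+\tfrac12\gamma_ju_j(D_{j1}+D_{j2})\Big]-\tfrac12\gamma_j\Big[b_{j2}\Xi_1+(b_{j1}+\Xi_1)\Xi_2\Big]+\tilde O(\epsilon^3+\ell_2^{2\beta}).$$

The last term includes the product $b_{j1}b_{j2}$.

Multiply by $z_i=(P_jw)_i$ and sum over $i$. The vector $z$ vanishes off $S_j$ and sums to zero, so $c_j$ drops out. Also $\|z\|_2\le\|w\|_2$ and $\|z\|_1\le4\|w\|_1$. The three terms on the right contribute as follows.

- Given $\mathcal G$ and the blocks of Step 4, the first bracket is centered, independent across $i$, and bounded by $\tilde O(\kappa^{-1/2})$. It contributes $\tilde O(\kappa^{-1/2}\|w\|_2)$.
- For the second bracket, apply the bound on $\sum y_i\Xi_{li}$ with $y=zb_{j2}$ and $l=1$, and then with $y=z(b_{j1}+\Xi_1)$ and $l=2$. It also contributes $\tilde O(\kappa^{-1/2}\|w\|_2)$.
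- For the last term use (12), $\ell_2^{2\beta}\le\kappa^2n^{-2\beta/d}$ and $\|w\|_1\le\sqrt n\|w\|_2$. It contributes $\tilde O(\kappa^3n^{-2\beta/d}\|w\|_1+\kappa^{-3/2}\|w\|_2)$.

Now sum over the $J=O(L)$ levels. Each $P_j$ is symmetric and $\sum_jP_jw=w$, so the left sides add up to $R(w)$. This proves (a).

*The variance.* The $P_j$ are mutually orthogonal, so

$$\operatorname{var}[T(w)|\mathcal G]=\sum_{j,l}(P_jw\cdot P_lw)\int\zeta_j\zeta_l\,dF=\sum_j\sigma_j^2\|P_jw\|_2^2=\hat V(w)+\tilde O(\epsilon\|w\|_2^2).$$

Let $\hat\mu$ put mass $\|P_jw\|_2^2$ at $\tau_j$. Then $\hat\mu[t,\infty)=\|C_{\{\tau\ge t\}}w\|_2^2$, and $\hat\mu$ has the same total mass as $\mu_w$. Since $\|C_Sw\|_2$ increases with $S$, (8) gives

$$\mu_w[t+3/L,\infty)\le\hat\mu[t,\infty)\le\mu_w[t-\epsilon,\infty).$$

Hence for every nonincreasing function $g$,

$$\int g(t+\epsilon)\,d\mu_w(t)\le\sum_jg(\tau_j)\|P_jw\|_2^2\le\int g(t-3/L)\,d\mu_w(t). \tag{13}$$

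Apply (9) with $\eta/2$ in place of $\eta$. Then use $g=v(\cdot-\epsilon)$ in the left inequality of (13), and $g=v(\cdot-\eta/2)$ in the right one. This proves (c).

*Normality.* Let $\bar w_j$ be the mean of the $w_i$ with $X_i\in S_j$. By the Cauchy–Schwarz inequality, $\bar w_j=\tilde O(n^{-1/2}\|w\|_2)$. The coordinate $(P_jw)_i$ equals $w_i-\bar w_j$ if $X_i\in S_j\setminus S_{j+1}$, equals $\bar w_{j+1}-\bar w_j$ if $X_i\in S_{j+1}$, and is zero otherwise. So the $i$th summand of $T(w)$ is bounded by

$$3L\|w\|_\infty+\tilde O(n^{-1/2}\|w\|_2)=o_p(\|w\|_2),$$

uniformly in $i$. Given $\mathcal G$, the summands are independent and centered, and by (c) their total variance is $O_p(\|w\|_2^2)$. A third order expansion of their characteristic functions proves (b). ∎
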